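# Nearly Tight Limits on the Training of Single Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random sampling finds, in polynomial time, a halfspace in dimension $n$ whose number of errors on a given sample is at most $n/\log n$ times the minimum. We show that this is optimal up to essentially one logarithm. For every $\epsilon>0$, the factor $n/\log^{2+\epsilon}n$ cannot be achieved in polynomial time, unless Clique has a randomized fixed-parameter algorithm. Under the same assumption we determine the cost of every polynomial factor. Apart from a polynomial in the input length, the factor $n^c$ with $0<c<1$ can be achieved in time $2^{O(n^{1-c})}$ but not in time $2^{n^{1-c-\epsilon}}$. Both lower bounds hold for Boolean examples labeled by a hyperplane.

## 1 Introduction

A neuron with weight vector $w\in\mathbb R^n$ and threshold $\tau$ accepts the halfspace
$$\{x: w_1x_1+\dots+w_nx_n\ge\tau\}.$$
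If some halfspace separates a labeled sample, linear programming finds one. Otherwise one would like weights that make not many more errors than the best ones. Höffgen, Simon and Van Horn [19] proved that no constant multiple of the minimum can be guaranteed in polynomial time, unless P = NP. A recent theorem on linear codes [18] raises the excluded factor to $n^{1-\epsilon}$. On the positive side, random sampling achieves a factor $\alpha\ge2$ with $2^{O(n/\alpha)}$ trials.

We show that little can be gained over random sampling. In polynomial time, where sampling gives $n/\log n$, the factor $n/\log^{2+\epsilon}n$ is out of reach. For every polynomial factor, the exponent of sampling is optimal up to $n^{o(1)}$. We assume the randomized form of FPT $\ne$ W[1], or alternatively that 3SAT needs almost exponential time. Some assumption beyond P $\ne$ NP is to be expected, since sampling achieves $n/\log^{2+\epsilon}n$ in quasipolynomial time.

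The proofs pass through the problem of finding a sparse solution of linear inequalities. We give two reductions from Clique to this problem. The first has a very large gap, but uses too many auxiliary variables by a polylogarithmic factor. The second has a small gap and wastes almost nothing. In their product, the waste of the first is negligible.

Section 2 gives the definitions and states the results. Section 3 turns sparse solutions into halfspaces. Section 4 represents large sparse tables by few variables, and Section 5 recovers assignments from such tables. Section 6 contains the two reductions and completes the proofs. Section 7 discusses earlier work and what remains open.

## 2 Degradation and Minimization

Logarithms are binary, and $[r]=\{1,\dots,r\}$. We use the following notions, the first three of which come from [19].

- A *sample* $S$ is a finite set of positive and negative examples from $\mathbb Z^n$. It is *Boolean* if it lies in $\{0,1\}^n$. It is *Hyperplanes-legal* if some hyperplane contains all its positive and none of its negative examples.
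- **MinDis(Halfspaces).**
  Input: A sample $S$.
  Objective: Find a halfspace that misclassifies as few examples as possible. The minimum is $\mathrm{opt}(S)$.
- A polynomial-time learner has *degradation limited by* $\alpha(n)$ if, for every target concept, distribution and accuracy $\eta$, it outputs with the prescribed confidence a halfspace of error at most $\alpha(n)\cdot\mathrm{opt}+\eta$. Here opt is the least error of a halfspace.
- A randomized algorithm *achieves the factor* $\alpha(n)$ if, for all large $n$, it finds with probability at least $1/2$ a halfspace with at most $\alpha(n)\,\mathrm{opt}(S)$ errors.

Our benchmark is the following consequence of the sampling lemma for linear programs [8, 14]. We claim no novelty for it.

**Theorem 2.1** *Every factor $\alpha\ge2$ can be achieved in time $2^{O(n/\alpha)}$ times a polynomial in the input length.*

**Proof.** For a separable $T\subseteq S$, let $h(T)$ be the vector $(w,\tau)$ of least Euclidean norm that separates $T$ with $|w\cdot x-\tau|\ge1$ on $T$. Convex quadratic programming finds it in polynomial time. It is determined by at most $n+1$ examples, so at most $n+1$ examples of $T$ change $h(T)$ when they are removed.

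Let $a=\mathrm{opt}(S)\ge1$; we try all values of $a$. Let $G$ be the set of examples on which some fixed optimal halfspace is correct. Put each example into $T$ independently with probability $p$, where $(1-p)/p=(\alpha-1)a/(2n+2)$. Then $T\subseteq G$ with probability $(1-p)^a\ge e^{-(2n+2)/(\alpha-1)}$.

Condition on this event. If $h(T)$ misclassifies $x\in G$, then $h(T\cup\{x\})\ne h(T)$. The expected number of such $x$ is therefore at most $(n+1)(1-p)/p=(\alpha-1)a/2$. With probability at least $1/2$ there are at most $\alpha a$ errors in all. Repeat and keep the best halfspace. □

Either of two hypotheses suffices for the lower bounds. Both refer to randomized algorithms with bounded error.

- **(W)** For no computable $f$ can one decide in time $f(k)N^{O(1)}$ whether a graph on $N$ vertices has a $k$-clique. This is the randomized form of FPT $\ne$ W[1].
- **(S)** For no $\gamma>0$ can one decide 3SAT with $s$ clauses in time $2^{O(s^{1-\gamma})}$. This is the randomized Satisfiability Hypothesis [25], which is compatible with the recent $2^{o(s)}$ algorithms; see [21].

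**Theorem 2.2** *Assume (W) or (S), and let $\epsilon>0$ and $0<c<1$. Even on Boolean, Hyperplanes-legal samples, no randomized algorithm for MinDis(Halfspaces) achieves*

1. *the factor $n/\log^{2+\epsilon}n$ in polynomial time, or*
2. *the factor $n^c$ in time $2^{n^{1-c-\epsilon}}$ times a polynomial in the input length.*

The proof occupies Sections 3 to 6. We first note the consequence for learning.

**Corollary 2.3** *Assume (W) or (S), and let $\epsilon>0$. No learner that outputs halfspaces has degradation limited by $n/\log^{2+\epsilon}n$, even if the examples are Boolean and the target concept is a hyperplane. This remains true if opt is taken over homogeneous halfspaces only.*

**Proof.** Run the learner on the uniform distribution over $S$ with $\eta=1/(2|S|)$. Degradation $\alpha$ then yields the factor $\alpha+1$, contrary to Theorem 2.2 for a smaller $\epsilon$. For the last statement, append to every example a coordinate equal to 1. □

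## 3 Halfspaces and Sparse Solutions

We shall work with the following problem.

- **Min Support.**
  Input: A system $I$ of linear inequalities with integer coefficients in $p$ real variables. Some variables are marked as *counted*, and $I$ requires these to be nonnegative.
  Objective: Find a solution with as few positive counted variables as possible. The minimum is $\mathrm{opt}(I)$, which is $\infty$ if there is no solution.
- The system has *width* $W\ge2$ if, in each inequality, the absolute values of the coefficients and of the constant term sum to at most $W$.

The number of inequalities will not affect the dimension of the sample.

**Lemma 3.1** *From $I$ one can compute in polynomial time a Boolean, Hyperplanes-legal sample $S$ of dimension $n$, with $p\le n=O(p\log W)$, such that*
$$\min\{\mathrm{opt}(I),p+1\}\le\mathrm{opt}(S)\le\mathrm{opt}(I).$$

**Proof.** Multiply the constant terms by a new variable $z_0$. Each inequality becomes $a\cdot z\le0$ with $\|a\|_1\le W$. Let $T$ be the least integer with $2^T>5(p+1)W^{p+1}$. We use the following coordinates:

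- $P_{ij},P'_{ij},Q_{ij}$ for $0\le i\le p$ and $0\le j\le\lceil\log W\rceil$, and also for $i=0$ and $-T\le j<0$. Their intended weights are $2^jz_i$, $2^jz_i$ and $-2^jz_i$.
- $O,O',G_1,\dots,G_7$, and tags $t_h,t'_h$ for $0\le h\le p$.

Identify a Boolean vector with the set of its ones. The sets $\{P_{ij},Q_{ij}\}$, $\{P'_{ij},Q_{ij}\}$ and $\{P_{ij},P'_{ij},Q_{i,j+1}\}$ are called *balanced*. For a row $a$, the set $X_a$ contains, for each $i$ and each binary digit $2^j$ of $|a_i|$, the coordinate $P_{ij}$ if $a_i>0$ and $Q_{ij}$ if $a_i<0$. The *basic* examples are these:

- Positive: each $\{G_l\}$, and $X\cup\{O,O'\}$ for each balanced $X$.
- Negative: $\emptyset$, $\{O\}$, $\{O'\}$, $\{G_1,\dots,G_7,Q_{0,-T}\}$, each balanced set, and each $X_a$.

Group $h$ consists of the negative example $\{t_h,t'_h\}$ and, for every basic $Y$, the examples $Y\cup\{t_h\}$ and $Y\cup\{t'_h\}$ with the label of $Y$. The sample consists of these $p+1$ disjoint groups and a negative example $\{P_{i0}\}$ for each counted $z_i$. The hyperplane $x_O+x_{O'}+2\sum_l x_{G_l}=2$ contains exactly the positive examples.

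*Upper bound.* Scale a solution of $I$ so that $z_0=7\cdot2^T$. Use the intended weights, weight 1 for each $G_l$, weight $1/2$ for $O$ and $O'$, weight 0 for the tags, and threshold 1. Only examples $\{P_{i0}\}$ with $z_i>0$ can be misclassified.

*Lower bound.* Suppose that $w\cdot x\ge\tau$ makes at most $p$ errors. Some group $h$ is free of errors. Put $\theta=\tau-w(t_h)$, and assume by symmetry that $w(t_h)\le w(t'_h)$. The examples $\{t_h\}$ and $\{t_h,t'_h\}$ give $\theta>0$ and $\tau<2\theta$. Scale so that $\theta=1$.

Now threshold 1 classifies all basic examples correctly. Since $w(O)+w(O')<2$, every balanced set has $|w(X)|<1$. It follows that $|w(P_{i,j+1})-2w(P_{ij})|\le4$.

Put $z_i=w(P_{i0})$. For $j\ge0$, the weights of $P_{ij}$ and $Q_{ij}$ are within $4\cdot2^j$ of their intended values. Hence $a\cdot z\le w(X_a)+4W\le5W$ for every row. If $\{P_{i0}\}$ is classified correctly, then $z_i<2\le5W$. Finally $w(Q_{0,-T})<-6$, so $w(P_{0,-T})>5$ and $z_0>2^T$.

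Add the row $z_i\le0$ for every correctly classified $\{P_{i0}\}$. It suffices to show that the enlarged system has a solution with $z_0>0$. If it has none, then by the theorems of Farkas and Carathéodory the unit vector $e_0$ is a nonnegative combination of at most $p+1$ linearly independent rows. By Cramer's rule the multipliers are at most $W^p$. Our vector $z$ would then satisfy $z_0\le5(p+1)W^{p+1}<2^T$, a contradiction. □

**Lemma 3.2** *Let $I_1,I_2$ have width $W$ and $p_1,p_2$ variables, and let $I_1$ have $p_1'$ counted variables. In polynomial time one can construct an instance of width $W$ with $p_1+p_1'p_2$ variables and optimum $\mathrm{opt}(I_1)\,\mathrm{opt}(I_2)$, provided both optima are nonzero.*

**Proof.** Write $I_2$ as $Az\le b$. For each counted variable $x$ of $I_1$, add to $I_1$ new variables $z^x$ and the inequalities $Az^x\le xb$. Count only the counted variables of these copies. If $x=0$ we may take $z^x=0$. If $x>0$, the inequalities say that $z^x/x$ solves $I_2$. □

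## 4 Sparse Solutions and Tables

We write dist for total variation distance.

- A *table system* has tables $t$, each with a nonempty set of *entries* encoded as strings of $D$ bits.
- A *link* consists of two different tables $t,t'$ and a map $\pi:\{0,1\}^D\to\{0,1\}^D$. The total number of tables and links is $M$. Each table lies in at most $\Delta\ge1$ links.
- A *test* is a linear form $\sum c_{t,\omega}\,\mu_t(\omega)$ in unknowns indexed by tables and their entries. It has at most $g\ge1$ terms, with integer coefficients of absolute value at most $C\ge1$.
- A *fractional labeling* gives each table a probability distribution $\mu_t$ on its entries. Its *size* is the sum of the sizes of the supports. The *defect* of a link is $\mathrm{dist}(\pi\mu_t,\mu_{t'})$, and the defect of the fractional labeling is the sum over all links.
- A *labeling* is a fractional labeling by point masses that has defect 0 and gives every test a value at most 0.

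One variable per entry would be far too many. The next lemma uses little more than one variable per entry *in the support*, although the support is not known in advance.

**Lemma 4.1** *Let $K\ge3DM$ be an integer, $0<\eta\le1$, and $\Lambda=D+\log M$. A randomized algorithm constructs an instance $I$ of Min Support with $2^{10}K$ counted variables, $O(K\Delta^5\Lambda^4/\eta^2)$ variables in all, width $(2Cg\Delta\Lambda/\eta)^{O(1)}$, and $\mathrm{opt}(I)\ge1$. Its time is polynomial in $2^D,K,C,1/\eta,(2\Lambda)^g$ and the number of tests. With probability at least $0.97$ the following hold.*

1. *If there is a labeling, then $\mathrm{opt}(I)\le3DM$.*
2. *If $\mathrm{opt}(I)\le K/2$, there is a fractional labeling of size at most $K$ and defect at most $\eta M$ with this further property: whenever some tests involve pairwise disjoint sets of unknowns and have at most $2K$ negative terms in all, their values sum to at most $C\eta M$.*

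**Proof.** *A forest.* Give each table a complete binary tree of height $D$, and each link one of height $2D$. Nodes are named by bit strings. Let $V$ be the set of all nodes. Consider the following equations for a function on $V$:

- Each root has value 1, and each inner node is the sum of its two children.
- A leaf of a table that is not an entry has value 0.
- In the tree of a link $(t,t',\pi)$, the node $\omega'$ of depth $D$ equals leaf $\omega'$ of $t'$. The leaf $\pi(\omega)\omega$ equals leaf $\omega$ of $t$. All other leaves have value 0.

An equation contains at most three nodes, and a node occurs in at most $3\Delta$ equations.

*Random choices.* Let $R=O(\Lambda)$ be the least even integer with $2^R\ge100|V|$, and put
$$a=3DM,\qquad B=144\Delta K,\qquad \beta=1/\lceil72\Delta^2D/\eta\rceil,\qquad F=4R/\beta^2.$$
Choose uniformly random maps $h_1,\dots,h_R:V\to[B]$, $\phi:V\to\{\pm1\}^F$ and $\chi:V\to[2^{10}K]$. The *cells* of a node $u$ are the pairs $(j,h_j(u))$. We need three properties.

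(a) *Every set of $p\le9\Delta K$ nodes has at least $Rp/2$ cells.* Reveal the $Rp$ cells of a fixed set one at a time. Each repeats an earlier one with conditional probability at most $1/16$. So the set fails with probability at most $2^{Rp}16^{-Rp/2}=2^{-Rp}$. The sum over all sets is at most $1/99$.

(b) *For $u\ne u'$ we have $|\phi(u)\cdot\phi(u')|\le\beta F$.* By Hoeffding's inequality this fails with probability at most $|V|^2e^{-2R}\le10^{-4}$.

(c) *If a set of $K$ nodes contains all roots and is closed under ancestors, then $\chi$ takes more than $K/2$ values on it.* There are at most $4^K$ such sets, since it suffices to record which children of each member belong to the set. Each fails with probability at most $2^K(2^{-10})^{K/2}$. The total is at most $4^{-K}\le1/64$.

All three hold with probability at least $0.97$, and we assume them.

*The system.* Each cell $c\in[R]\times[B]$ has variables $y_c\in\mathbb R^F$ and $m_c\ge0$. The counted variables are $x_i\ge0$ for $i\in[2^{10}K]$. For $c=(j,h_j(u))$ define
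$$\mathrm{lo}_j(u)=\frac{y_c\cdot\phi(u)}F-\beta m_c,\qquad \mathrm{up}_j(u)=\frac{y_c\cdot\phi(u)}F+\beta m_c,$$
and put $\mathrm{lo}_0(u)=0$. We impose the following inequalities:

- $\sum_c m_c\le Ra$.
- $x_{\chi(u)}\ge1$ for every root $u$.
- $x_{\chi(u')}\ge\mathrm{lo}_j(u)$ for all $j$, whenever $u'$ is $u$ or an ancestor of $u$.
- Write each equation as two inequalities "$\dots\le0$", and each test as one such inequality on the leaves of the tables. Replace every node $u$ with a positive coefficient by some $\mathrm{lo}_j(u)$, $0\le j\le R$, and every node with a negative coefficient by some $\mathrm{up}_j(u)$, $1\le j\le R$. Include all inequalities obtainable in this way.

To keep the width small, express the first inequality through running sums, subtracting 1 in each of the first $Ra\le RB$ steps. After multiplication by $F$ all coefficients are integers, and the width is $O(CgF)$. There are at most $RB(F+2)+2^{10}K$ variables. This gives the stated bounds.

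*Proof of 1.* A labeling selects one path from root to leaf in each tree. The union $Y$ of these paths has at most $a$ nodes, and its indicator $1_Y$ satisfies all equations and tests. Let $m_c$ be the number of nodes of $Y$ having cell $c$, and let $y_c$ be the sum of their vectors $\phi(u)$. Let $x$ be the indicator of $\chi(Y)$. By (b), $\mathrm{lo}_j\le1_Y\le\mathrm{up}_j$, so all inequalities hold.

*Proof of 2.* Take a solution with at most $K/2$ positive counted variables. Let $A$ be the set of nodes $u$ such that $x_{\chi(u')}>0$ for $u'=u$ and for all ancestors $u'$ of $u$. This set contains the roots and is closed under ancestors, so $|A|<K$ by (c). Put
$$\tilde\mu(u)=\max_{0\le j\le R}\mathrm{lo}_j(u),\qquad m(u)=\min_{1\le j\le R}m_{(j,h_j(u))}.$$
Then $\tilde\mu$ is nonnegative and vanishes outside $A$. It also vanishes on leaves that an equation sets to 0. From the definitions,
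$$\min_j\mathrm{up}_j(u)\le\tilde\mu(u)+2\beta m(u).\tag{1}$$
By (a) and Hall's theorem, the nodes of any set $Z$ with $|Z|\le9\Delta K$ can each be given $R/2$ of their cells, with no cell given twice. Therefore
$$\sum_{u\in Z}m(u)\le\frac2R\sum_c m_c\le2a.\tag{2}$$

An equation without a node in $A$ is satisfied by $\tilde\mu$. The other equations involve at most $9\Delta K$ nodes. By (1), each is violated by at most $2\beta$ times the sum of $m(u)$ over its nodes. By (2), the total violation is at most
$$E=12\beta\Delta a\le\frac{\eta M}{2\Delta}.$$

Let $\tilde\mu_t$ be the restriction of $\tilde\mu$ to the leaves of $t$. Let $\mu_t$ be its normalization, or any point mass on an entry if $\tilde\mu_t=0$. This fractional labeling has size at most $|A|$. Summing the equations in the trees of the tables gives $\sum_t\|\mu_t-\tilde\mu_t\|_1\le E$. Summing those of the links gives $\sum\|\pi\tilde\mu_t-\tilde\mu_{t'}\|_1\le E$. So the defect is at most $(\Delta+1)E\le\eta M$.

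For tests as in the statement, (1) and (2) bound the sum of the values at $\tilde\mu$ by $4C\beta a\le CE$. Normalization adds at most $CE$. □

## 5 Tables and Assignments

We now construct table systems in which every small fractional labeling comes, approximately, from a distribution on assignments.

For a distribution $\mu$ and a map $f$, let each value of $f$ be *owned* by one of its most probable preimages. Let $\mathrm{loss}(\mu,f)$ be the total probability of the elements that are not owners. With $X_\theta=\{x:\mu(x)>\theta\}$ we have
$$\mathrm{loss}(\mu,f)=\int_0^1\bigl(|X_\theta|-|f(X_\theta)|\bigr)\,d\theta,\qquad\int_0^1|X_\theta|\,d\theta=1.$$

- A family of maps is *$(K,\gamma)$-lossless* if the mean of $|f(X)|$ over the family is at least $(1-\gamma)|X|$ whenever $|X|\le K$. By the identities above, the mean loss is then at most $\gamma$ for every distribution with at most $K$ points in its support.
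- A *grid instance* has one variable for each point of $[r]^d$, where $r\ge2$. The values are *words* of $b\ge4$ bits. There is a reflexive and symmetric adjacency relation on the points. Each adjacent pair $(i,i')$ has a nonempty set $\Omega_{ii'}$ of allowed pairs of words, with equal components if $i=i'$.
- Two strings in $[r]^{d-j}$ are *related* if they are suffixes of adjacent points. The instance has *spread* $\Gamma$ if each string is related to at most $\Gamma$ strings.

**Lemma 5.1** *Let a grid instance and integers $K$ and $L\ge r$ with $LK\le2^{b/2}$ be given. A randomized algorithm constructs a table system without tests, with*
$$D=2rb,\qquad M=O(d\Gamma L^{d+1}),\qquad\Delta=O(\Gamma+L^2),$$
*in time polynomial in $M$ and $2^D$. For each adjacent pair it has a table $P(i,i')$ with entry set $\Omega_{ii'}$. Every satisfying assignment extends to a labeling.*

*With probability at least $0.99$ the following holds. For every fractional labeling of size at most $K$ and defect at most $r^d/L$, there are a distribution $\rho$ on at most $2K/L^d$ assignments and numbers $\mathrm{err}(i)\ge0$ of mean at most $16dr/L$, such that the marginals of $\rho$ on adjacent pairs satisfy*
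$$\mathrm{dist}(\rho_{ii'},\mu_{P(i,i')})\le\mathrm{err}(i)+\mathrm{err}(i').$$

In particular, an assignment drawn from $\rho$ violates $\Omega_{ii'}$ with probability at most $\mathrm{err}(i)+\mathrm{err}(i')$.

**Proof.** Choose uniformly random maps $f_1,\dots,f_L$ from $r$-tuples of words to words. For a fixed set of $p\le K$ tuples, the probability that at least $4rp$ of the $Lp$ evaluations repeat an earlier value of the same map is at most
$$\binom{Lp}{4rp}(K2^{-b})^{4rp}\le(LK2^{-b})^{4rp}\le2^{-2brp}.$$
There are at most $2^{brp}$ such sets. So the family is $(K,4r/L)$-lossless with probability at least $0.99$, and we assume that it is.

*The tables.* For related $\tau,\tau'\in[r]^{d-j}$ we introduce:

- for $0\le j\le d$ and $e\in[L]^j$, a table $P(e;\tau,\tau')$ whose entries are pairs of words (for $j=0$ this is the table in the statement);
- for $1\le j\le d$ and $e\in[L]^{j-1}$, a table $Q(e;\tau,\tau')$ whose entries are pairs $(x,x')$ of $r$-tuples of words.

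If $\tau=\tau'$, only pairs with equal components are entries. The links leaving $Q(e;\tau,\tau')$ send $(x,x')$

- to $(f_l(x),f_l(x'))$ in $P(el;\tau,\tau')$, for each $l\in[L]$;
- to $(x_h,x'_{h'})$ in $P(e;h\tau,h'\tau')$, for all $h,h'\in[r]$ such that $h\tau$ and $h'\tau'$ are related;
- if $\tau\ne\tau'$, to $(x,x)$ in $Q(e;\tau,\tau)$ and to $(x',x')$ in $Q(e;\tau',\tau')$.

The bounds on $D,M,\Delta$ follow by counting. Given a satisfying assignment, let $z(\emptyset,i)$ be its word at $i$, and put $z(el,\tau)=f_l(z(e,1\tau),\dots,z(e,r\tau))$. These words define a labeling.

*Decoding.* Let a fractional labeling as in the statement be given, and fix $e\in[L]^d$. Draw a word from the distribution of $P(e;\emptyset,\emptyset)$ and place it at the empty suffix. For $j=d,\dots,1$ and $\tau\in[r]^{d-j}$, regard the word at $\tau$ as a value of $f_{e_j}$. Take its owner with respect to the distribution of $Q(e_{<j};\tau,\tau)$, or a fixed tuple if the word has no preimage. Place the components at $1\tau,\dots,r\tau$. This ends with a random assignment, whose distribution we call $\rho^e$.

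Let $\lambda(e_{\le j},\tau)$ be the loss of $f_{e_j}$ on the distribution of $Q(e_{<j};\tau,\tau)$. Let $\xi(e_{<j},\tau)$ be the largest defect of a link leaving a table $Q(e_{<j};\tau,\cdot)$ or $Q(e_{<j};\cdot,\tau)$. Put
$$\mathrm{err}_e(i)=\sum_{j=1}^d\bigl(\lambda(e_{\le j},i_{>j})+2\,\xi(e_{<j},i_{>j})\bigr).$$

Fix adjacent $i,i'$, and let $\mu_j$ be the distribution of $P(e_{\le j};i_{>j},i'_{>j})$. Step $j$ of the decoding applies a map $\psi_j$ to the words at these two suffixes and produces the words at the next two suffixes of $i,i'$.

Draw $(x,x')$ from the distribution of $Q(e_{<j};i_{>j},i'_{>j})$, and let $\xi$ be the largest defect of a link leaving this table. Write $\lambda,\lambda'$ for the two losses. By the links of the third kind, both $x$ and $x'$ are owners except with probability at most $\lambda+\lambda'+2\xi$. If they are, then
$$\psi_j\bigl(f_{e_j}(x),f_{e_j}(x')\bigr)=(x_{i_j},x'_{i'_j}).$$
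The links of the first two kinds now give $\mathrm{dist}(\psi_j\mu_j,\mu_{j-1})\le\lambda+\lambda'+4\xi$. Maps do not increase dist, so summing over $j$ proves the required inequality for $\rho^e$ and $\mathrm{err}_e$.

*Choice of $e$.* Let $e$ and $i$ be uniform. Then $e_j$ is independent of $(e_{<j},i_{>j})$, so each loss has mean at most $4r/L$. The pair $(e_{<j},i_{>j})$ is uniform on at least $r^{d-1}$ values, and each link is considered for at most two of them. So each $\xi(e_{<j},i_{>j})$ has mean at most $2r/L$. Thus $\mathrm{err}_e(i)$ has mean at most $8dr/L$.

The support of $\rho^e$ is no larger than that of $P(e;\emptyset,\emptyset)$, whose mean size is at most $K/L^d$. Some $e$ meets both bounds to within a factor 2. □

## 6 Cliques and Halfspaces

In this section $G$ is a graph with at least one edge on the vertex set $\{0,1\}^v$. We put $N=2^v$, let $k\ge2$, and assume that $v$ exceeds a suitable constant. The first reduction has a large gap.

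**Lemma 6.1** *For $0<\epsilon\le1$ there is $\delta>0$ with the following property. If $k=r^d$ and $k^d\le v^\delta$, a randomized algorithm constructs in time $N^{O(r)}$ an instance of Min Support with $2^{10}N$ counted variables, at most $Nv^5$ variables in all, and width $v^{O(1)}$. With probability at least $0.95$, its optimum is at most $v^{1+\epsilon}$ if $G$ has a $k$-clique, and exceeds $N/2$ otherwise.*

**Proof.** Make all $k$ points of $[r]^d$ adjacent, and require different points to carry adjacent vertices of $G$. Apply Lemma 5.1 with $K=N$, $b=4v$, $\Gamma=k$ and $L=32drk^2$. Then apply Lemma 4.1 with $\eta=r^d/(LM)$. The numbers $M,\Delta,1/\eta$ are $k^{O(d)}$, and $D,\Lambda=O(rv)$. For small $\delta$ this gives the bounds on the size, and $3DM\le v^{1+\epsilon}$.

If the optimum is at most $N/2$, the two lemmas give a random assignment that fails to be a clique with probability at most $k\sum_i\mathrm{err}(i)\le1/2$. So $G$ has a $k$-clique. □

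The second reduction must be much smaller than the graph in its number of variables. Its tables will not depend on $G$ at all; the graph enters only through the tests. We use four known results.

- **Lossless maps** ([17, Theorem 3.3], with $h=2$). Let $E$ be irreducible of degree $\ell$ over $\mathbb F_q$. For polynomials $f$ of degree less than $\ell$ and $y\in\mathbb F_q$, put
$$H_y(f)=\bigl((f^{2^j}\bmod E)(y)\bigr)_{0\le j<\kappa}.$$
The family $(H_y)_y$ is $(2^\kappa,\ell\kappa/q)$-lossless.
- **Assignment testers** ([11], building on [4]). A circuit of size $s$ can be turned in polynomial time into $s(\log s)^{O(1)}$ binary constraints over a fixed alphabet, whose variables include the inputs of the circuit. Every accepted input extends to a satisfying assignment. If an assignment violates a fraction $\theta$ of the constraints, its input part has relative Hamming distance $O(\theta)$ from an accepted input.
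- **Expanders** (see [11, 20]). For some constant $\Delta_1\ge4$ and every number of vertices, one can construct in polynomial time a $\Delta_1$-regular multigraph with second eigenvalue at most $\Delta_1/8$. We view it as having $\Delta_1$ arcs out of and into each vertex. A set $Z$ containing at most an eighth of the vertices then spans at most $\Delta_1|Z|/4$ arcs.
- **Routing** [3]. Every permutation of $[r]^d$ can be written in polynomial time as a product of $2d-1$ permutations, each of which changes only one coordinate.

**Lemma 6.2** *For $0<\epsilon\le1$ and every constant $B$ there is $\delta>0$ with the following property. If $k\le v^\delta$ and $v^{1+\epsilon}\le K\le v^B$, a randomized algorithm constructs in time $N^{O(1)}$ an instance of Min Support with between $K$ and $Kv^\epsilon$ variables and width $v^{O(1)}$. With probability at least $0.95$, its optimum is at most $v^{1+\epsilon}$ if $G$ has a $k$-clique, and exceeds $K/2$ otherwise.*

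**Proof.** Let $d=\lceil40/\epsilon\rceil$. Constants may depend on $d$ and $B$. We write $X\lesssim Y$ for $X\le Y(k\log v)^{O(1)}$.

*Names.* Put $\gamma=1/(6k^2)$ and $\kappa=\lceil\log K\rceil$. Let $q$ be the least power of two with $q\ge2v\kappa/\gamma$, and let $\ell=\lceil2v/\log q\rceil$. Encode ordered pairs $u$ of vertices injectively as polynomials of degree less than $\ell$ over $\mathbb F_q$. The maps $H_y$ are $(K,\gamma)$-lossless. We call $H_y(u)$ the *name* of $u$ at $y$. Different pairs have the same name at fewer than $\ell$ points.

Let $g_0$ be the least power of two with $g_0\ge8\ell$. Split $\mathbb F_q$ into *groups* of size $g_0$, and put an expander on each group. For each $h<h'$, a tuple $x=(x_1,\dots,x_k)$ of vertices prescribes the following *blocks*, where $u=(x_h,x_{h'})$:

- the block $H_y(u)$, for each $y\in\mathbb F_q$;
- the block $(H_y(u),H_{y'}(u))$, for each arc $(y,y')$.

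By fast polynomial multiplication, division and multipoint evaluation [15], a circuit of size $\lesssim v$ takes $x$ and a list of blocks and checks that they are the prescribed ones.

*Local constraints.* Apply the assignment tester to this circuit. Repeat the list of constraints until there are at least as many constraints as inputs.

Next reduce the degree as in [23]. Replace each variable by one copy per occurrence and one further copy, and join the copies by equality constraints along an expander. For an input, the further copy serves as the input. If $\nu$ constraints are violated, then only $O(\nu)$ copies differ from the plurality value of their variable. So the input part is within Hamming distance $O(\nu)$ of an accepted input.

Finally add one variable for each block, tied to each of its bits by a constraint. The resulting instance $\Psi$ has $s$ variables, where $q\le s\lesssim v$, and maximum degree $\Delta_0\lesssim1$. Every $x$ gives a satisfying assignment. Conversely:

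$(*)$ If an assignment violates $\nu$ constraints of $\Psi$, there is an $x$ such that all but $O(\nu)$ block variables have the values prescribed by $x$.

*The grid.* Let $r=\lceil s^{1/d}\rceil$, and place the variables of $\Psi$ at distinct points of $[r]^d$. Split the constraints into $2\Delta_0$ matchings and route each matching. Each constraint obtains a walk of $2d-1$ steps between its two variables, and each point is visited $O(\Delta_0)$ times.

The word at a point holds the value of its variable, if any, and one register for each visit. Along each walk we require that the first register equal the first variable, that consecutive registers be equal, and that the last register and the second variable satisfy the constraint. Call points adjacent if they differ in at most one coordinate. This is a grid instance of spread at most $dr$. If a constraint of $\Psi$ is violated, so is a requirement on its walk.

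Apply Lemma 5.1 with
$$L=\lceil C_1\Delta_0r^{d+1}/(\gamma q)\rceil,$$
where $C_1$ is a large constant. Then $r\le L\lesssim r$, and words of length $b\lesssim1$ suffice. Add a table for each block. Link $P(i,i)$ to it by reading off the block variable at its point $i$.

*The tests.* For fixed $h<h'$, write $\mu_y$ and $\mu_{yy'}$ for the unknowns of the block tables; parallel arcs have separate tables. For every pair $u$ that is not an edge of $G$, and every subset $J$ of a group, introduce the test
$$4\sum_{\text{arcs }(y,y')\text{ in }J}\mu_{yy'}\bigl(H_y(u),H_{y'}(u)\bigr)\;-\;\Delta_1\sum_{y\in J}\mu_y\bigl(H_y(u)\bigr).\tag{3}$$
We do this for all $h<h'$. There are $N^{O(1)}$ tests, each with $g=O(v/\log v)$ terms, and $C=\Delta_1$.

Apply Lemma 4.1 with $\eta=r^d/(LM)$, so that $\eta M\le\gamma q$. We have
$$D,\Lambda\lesssim r,\qquad\Delta\lesssim r^2,\qquad M\lesssim r^{d+2},\qquad1/\eta\lesssim r^3.$$
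Hence $3DM\lesssim v^{1+3/d}$, and the number of variables is $\lesssim Kv^{20/d}$. For small $\delta$ these are at most $v^{1+\epsilon}$ and $Kv^\epsilon$, and $2\Lambda\le v$. In particular $2^D$ and $(2\Lambda)^g$ are $N^{O(1)}$, and so is the running time.

$\Longrightarrow$ Let $x$ be a clique. It determines an entry in every table, consistently with all links. In (3), let $Z$ be the set of $y\in J$ at which $u$ and the edge $(x_h,x_{h'})$ have the same name. Then $|Z|<\ell\le g_0/8$. The value of the test is four times the number of arcs in $Z$, minus $\Delta_1|Z|$, and this is at most 0. So we have a labeling, and the optimum is at most $v^{1+\epsilon}$.

$\Longleftarrow$ Suppose that the optimum is at most $K/2$ and that $G$ has no $k$-clique. Take $\mu$ from Lemma 4.1 and $\rho$ from Lemma 5.1. An assignment drawn from $\rho$ violates $O(\Delta_0)\sum_i\mathrm{err}(i)$ constraints of $\Psi$ in expectation. By $(*)$ it determines a random tuple $x$, which takes at most $2K/L^d$ values.

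Compare, for each block, the distribution of the value prescribed by $x$ with the distribution $\mu$ of its table. The distance is at most the probability that the block variable is wrong, plus $2\,\mathrm{err}(i)$ for its point $i$, plus the defect of its link. By the choice of $L$, the sum of these distances over all blocks is at most
$$O(\Delta_0r^{d+1}/L)\le\gamma q.\tag{4}$$

No value of $x$ is a clique. So for some $h<h'$, the pair $u=(x_h,x_{h'})$ is a non-edge with probability $p\ge1/k^2$. Define owners with respect to the distribution of $u$, and let $J_u$ be the set of $y$ at which $u$ owns its name. Losslessness gives
$$\mathbb E\,|\mathbb F_q\setminus J_u|\le\gamma q.\tag{5}$$

For each non-edge $u$ in the support and each group, take the test (3) in which $J$ is the part of $J_u$ in that group. Owners are unique, so these tests involve disjoint sets of unknowns. They have at most $q\cdot2K/L^d\le2K$ negative terms. By Lemma 4.1, their values sum to at most $\Delta_1\gamma q$.

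We now bound this sum from below. For a uniform arc $(y,y')$, the probability that $u$ is a non-edge and $y,y'\in J_u$ is at least $p-2\gamma$, by (5). By (4), the first sums in (3) therefore add up to at least $\Delta_1q(p-3\gamma)$.

For uniform $y$, the probability that $H_y(u)$ is owned by a non-edge is at most $p+\gamma$, again by (5). By (4), the second sums add up to at most $q(p+2\gamma)$. Thus
$$4\Delta_1q(p-3\gamma)-\Delta_1q(p+2\gamma)\le\Delta_1\gamma q.$$
This gives $p\le5\gamma<1/k^2$, a contradiction. □

**Proof of Theorem 2.2.** We may decrease $\epsilon$, so assume $\epsilon<1-c$. Put $\epsilon'=\epsilon/6$. We first show that either kind of algorithm has the following consequence.

**Claim** For some $0<\delta<1$, Clique can be decided with bounded error in time $N^{O(r)}$ whenever $k=r^d$ and $k^d\le v^\delta$.

*Part 1.* Apply Lemmas 6.1 and 6.2 with $\epsilon'$, the latter with $K=v^5$. Combine the two instances, in this order, by Lemma 3.2. The result has between $Nv^5$ and $O(Nv^{5+\epsilon'})$ variables. Lemma 3.1 turns it into a sample $S$ of dimension $n$, with
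$$N\le n=O(Nv^{5+\epsilon'}\log v).$$
With probability at least $0.9$, we have $\mathrm{opt}(S)\le v^{2+2\epsilon'}$ if $G$ has a $k$-clique, and $\mathrm{opt}(S)>Nv^5/4$ otherwise. Since $\log n\ge v$,
$$v^{2+2\epsilon'}\cdot\frac n{\log^{2+\epsilon}n}=O(Nv^{5-3\epsilon'}\log v)<Nv^5/4.$$
So a few runs of the algorithm distinguish the two cases.

*Part 2.* Let $\sigma=(1+4\epsilon')/(1-c)$. Apply Lemma 6.2 with $\epsilon'$ and $K=\lceil v^\sigma\rceil$, and then Lemma 3.1. The sample has length $N^{O(1)}$ and dimension $n$, with $K\le n\le v^{\sigma+2\epsilon'}$. The gap between the two cases is at least
$$\tfrac12v^{\sigma-1-\epsilon'}=\tfrac12v^{c\sigma+3\epsilon'}>n^c.$$
Also $n^{1-c-\epsilon}\le v^{1+6\epsilon'-\epsilon}=v$. So the algorithm distinguishes the cases in time $N^{O(1)}$. This proves the claim.

The claim contradicts (W). Add vertices adjacent to all others, increasing $k$ accordingly, until $k$ is a power of two. Then add isolated vertices until $N$ is a large enough power of two with $v\ge k^{(\log k)/\delta}$. Take $r=2$.

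The claim also contradicts (S). Given $s$ clauses, put $r=\lfloor s^{\delta/8}\rfloor$ and $k=r^2$, and split the clauses evenly into $k$ parts. Take one vertex for each part and each satisfying assignment to the variables of that part. Join compatible assignments of different parts. The formula is satisfiable exactly when there is a $k$-clique. After padding, $v=\Theta(s/k)$, so $k^2\le v^\delta$ for large $s$. The running time is $2^{O(rv)}=2^{O(s^{1-\delta/8})}$. □

## 7 Conclusions and Open Problems

When a neuron cannot represent its data, fitting it to many random subsamples is close to the best worst-case strategy. Under (W) or (S), the best polynomial-time factor lies between $n/\log^{2+o(1)}n$ and $n/\log n$. For the factor $n^c$, the best exponent in the running time is $n^{1-c\pm o(1)}$.

The constant-factor bound of [19] was raised to $2^{\log^{1-\epsilon}n}$, assuming that NP has no quasipolynomial-time algorithms, by Arora, Babai, Stern and Sweedyk [2] and Amaldi and Kann [1]. In 2026, a polynomial-factor result of OpenAI for the closest vector problem led to Song's factor $n^{1-\epsilon}$ for the binary nearest codeword problem [24]; see [13, 18]. Hair and Sahai [18] then proved that $n^{1-\epsilon}$ is NP-hard for the minimum distance of codes over every field, including the reals. Fixing a coordinate of the codeword to 1 and encoding equations as in [2] transfers this factor to MinDis(Halfspaces). This is the closest earlier bound known to us. A factor of order $n/\log n$ for linear equations was achieved by Berman and Karpinski [5].

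A different line of work shows that it is hard to beat error $1/2$ at a small constant noise rate [12, 16], even with polynomial threshold functions [6]. Under an average-case assumption this holds for arbitrary hypotheses [10]. Our results concern the ratio of errors and do not imply these.

Several ingredients have known sources besides the four results quoted in Section 6.

- Umans [26] used dispersers to obtain large gaps for minimization problems.
- Following labels through nearly injective maps is central to [18].
- Lemmas 3.1 and 3.2 adapt the encoding of equations and the gap amplification of [2].
- The estimates in Lemma 4.1 combine the count-min sketch over a prefix tree [9] with point queries by nearly orthogonal vectors [22].
- Counting subtrees, so that one hash value per node suffices, is an idea from group testing [7].

What we add is the representation of such sketches by linear inequalities, the decoding in Lemma 5.1, and their combination with the tests (3) and the product.

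Three questions remain. First, we have not determined whether the right power of $\log n$ is 1, 2, or something in between. Each factor in our product costs one logarithm. Second, the samples used for part 2 of Theorem 2.2 are of superpolynomial size in their dimension, and our proof says nothing about the exact exponent for smaller samples. Third, the theorem of [19] also covers monomials and decision lists. Our halfspaces need general weights, so the present bounds do not extend to those classes.
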